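# The Value of VM Migration in Energy Budgeting with Power-Law Speed Scaling

Claude

*Autonomous unpublished manuscript*

***Abstract*—The eBud algorithm of Islam, Ren and Quan selects server speeds and CPU shares under a long-term energy cap, but takes the placement of virtual machines (VMs) as given. We study how much can be gained by choosing the placement, and how many migrations this takes. We consider $N=nM$ VMs on $M$ identical, always-powered servers with dynamic power $x^\alpha$ ($\alpha\ge2$), a wide speed range and a non-binding peak-power limit, where $M$ is at least polylogarithmic in $N$. At equal energy, every load-equalizing placement can cost $\Omega(n^{1/\alpha})$ times the optimum. An online algorithm that migrates a small fraction $f\ge1/n$ of the VMs per slot loses a factor $\Omega(f^{-1/\alpha})$. If each VM may migrate $r$ times, even an offline schedule loses the iterated-logarithm factor $\Omega(\log^{(r+1)}n)$. We match the last two bounds with online placement rules that never see the budget. The first needs benchmark utilization below a constant, or a constant factor more energy. The second needs $M\le\sqrt N$, inverse-polylogarithmic utilization, and VMs that stay after arrival and follow a common demand profile.**

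## I. Introduction

A data center with a long-term energy cap must trade delay against energy without knowing its future workload. Islam, Ren and Quan [1] formulated this problem for virtualized servers and proposed eBud, which chooses speeds and CPU shares online. Both eBud and its lookahead benchmark use a VM placement supplied from outside. The simulation in [1] gives each server roughly the same load, and joint optimization of the placement is left as future work.

Classical speed scaling suggests that little is at stake. There, assigning jobs to processors at random and never moving them loses only a constant factor against the optimal migratory schedule [2].

We show that the model of [1] behaves differently. At a given speed, the energy of a server depends on the sum of its VMs' demands, while its delay cost depends on the sum of their square roots. Many small VMs should therefore share a fast server, and a few large VMs should share a slow one. Load balancing mixes the two, and keeping them apart requires migration.

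We prove three lower bounds, which remain valid if the restricted schedule receives any constant factor more energy. We then develop sPack (size-aware Packing), which attains the two migration bounds under the conditions listed in the abstract. Under those conditions, $\log^*N\pm O(1)$ migrations per VM are necessary and sufficient for a constant-factor loss when VMs only arrive.

Sections II and III give the model and the problem. Section IV states the results, and Section V proves them. Section VI reviews related work, and Section VII concludes.

## II. Model

We use a special case of the model of [1], with slots $t=0,\dots,K-1$.

### A. Data Center

There are $M$ identical servers and $N=nM$ VMs, with $M$ and $n$ even. A server with speed $x$ and utilization $u$ uses dynamic energy $ux^\alpha$ per slot, where $\alpha\ge2$. All servers stay powered, so static energy is a constant that we remove from the budget and the cost. The peak-power limit does not bind.

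Positive speeds are integer powers of two. On a given trace our constructions use finitely many speeds, and we assume that the speed table contains them. The lower bounds hold even if the restricted schedule may use all real speeds.

### B. Virtual Machine

VM $j$ has arrival rate $\lambda_j(t)$, and a CPU share $c_j$ gives it service rate $\kappa_jc_j$. Its *demand* is $a_j=\lambda_j/\kappa_j$. Let server $i$ have speed $x_i$ and total demand $L_i$. Its shares must sum to at most $x_i$, and each VM needs $a_j\le\theta c_j$, where $\theta\in(0,1)$. The server's utilization is $L_i/x_i$. The energy and the M/G/1/PS delay cost of a slot are

$$p=\sum_i L_ix_i^{\alpha-1},\qquad d=\sum_{j:a_j>0}\frac{a_j}{c_j-a_j}.\tag{1}$$

### C. Workload

Demands are revealed at the start of each slot. Traces do not depend on an algorithm's random choices. We consider two classes.

- **Arbitrary workloads.** The demands are any nonnegative numbers.
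- **Persistent workloads.** At most $N$ VMs arrive, and none leaves. VM $j$ declares a size $\hat a_j>0$ on arrival. Afterwards, $a_j(t)$ is within a factor 2 of $\hat a_j\varphi(t)$, where $\varphi(t)>0$ is an arbitrary common profile.

The second class is modeled on the simulation of [1], which adds noise to one common trace.

## III. Problem Formulation

### A. Objective and Constraint

A schedule chooses a placement, speeds and shares in every slot. It minimizes $\sum_t[w(t)p(t)+\beta d(t)]$ subject to $\sum_tp(t)\le Z$, where $w(t)\ge0$ is the electricity price and $\beta>0$.

A VM *migrates* when its server changes between consecutive slots. Its first placement is not a migration. We limit either the fraction $f$ of VMs migrated per slot or the number $r$ of migrations per VM.

### B. Offline Benchmark

For $T$ dividing $K$, let $\mathrm{OPT}_T(u)$ be the least cost of a schedule that knows the trace, migrates freely, uses at most $ZT/K$ energy in each frame of $T$ slots, and keeps all server utilizations at most $u$. This is the $T$-step lookahead benchmark of [1] with placement added. The offline optimum is $\mathrm{OPT}_K(1)$. A lower bound against $\mathrm{OPT}_1(u)$ holds for every $T$ and every larger $u$.

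We write $\lesssim$ and $\gtrsim$ for inequalities up to constants that depend only on $\alpha$ and $\theta$. Let $\lg x=\max\{1,\log_2x\}$, and let $\lg^{(s)}$ be its $s$-fold iterate. We assume throughout that

$$M\ge360(\lg N)^{\alpha+1}.\tag{2}$$

## IV. Placement with Limited Migration

### A. Lower Bounds

**Theorem 1.** *Let $w\equiv0$, $u>0$ and $\eta\ge1$, and put $\zeta=\eta^{-1/(\alpha-1)}$. For all sufficiently large $Z$, the following hold for schedules whose expected total energy is at most $\eta Z$.*

*a. There is a constant trace on which every schedule costs $\gtrsim\zeta n^{1/\alpha}\,\mathrm{OPT}_1(u)$ if each nonempty server always carries at least half the average load.*

*b. Let $K\ge2$ and $1/n\le f\le1/65$. Every randomized online algorithm with at most $fNK$ expected migrations has, on some trace, expected cost $\gtrsim\zeta f^{-1/\alpha}\,\mathrm{OPT}_1(u)$.*

*c. Let $r\ge0$ and $\lg^{(r+1)}n\ge32$. There are a horizon $K$ and a persistent trace on which every schedule that migrates each VM at most $r$ times costs $\gtrsim\zeta\,\lg^{(r+1)}n\cdot\mathrm{OPT}_K(u)$.*

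Part (a) applies to the load-equalizing placement of [1], however the speeds and shares are chosen. In part (c), the schedule knows the whole trace and may shift energy between slots. Better prediction therefore cannot replace migration.

### B. sPack

Put $\gamma=1-1/\alpha\in[\frac12,1)$. The *weight* of VM $j$ is $v_j=a_j^{1/(1+\gamma)}$. Let $L$ and $W$ be the total demand and total weight. The *color* of a VM with positive demand is $\lfloor\log_2a_j\rfloor\bmod\chi$, where $\chi=\lceil3\lg N\rceil+1$.

**Packing routine.** We are given $P\ge2\chi$ servers and a sequence of VMs with *footprints* $z_j$ summing to at most 2. Keep one open server per color, and add each VM to the open server of its color. Close a server when its total footprint reaches $4/P$.

At most $P/2$ servers close and at most $\chi$ are open, so $P$ servers suffice. Each server receives a single color, and its footprint without its last VM is below $4/P$.

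**Algorithm 1: sPack-f, for arbitrary workloads**

1. Give each VM a permanent home, chosen independently and uniformly among $M/2$ home servers.
2. In each slot, let $B$ consist of the $b=\lfloor fN/4\rfloor$ VMs of largest demand, and assign all others to their homes.
3. If the home servers have $\sum_iL_i^\alpha>C_1L^\alpha/M^{\alpha-1}$, enlarge $B$ to all VMs. The constant $C_1$ is fixed in Section V-D.
4. Pack $B$ on the other $M/2$ servers with $z_j=v_j/W+a_j/L$. VMs with zero demand stay at home.

The second rule computes all quantities from the declared sizes. Put

$$\rho=6\lceil\lg^{(r+1)}N\rceil,\qquad D=\lceil4\lg N\rceil+1,\qquad H=1+\ln(4N).$$

Define $\tau_0=0$, $\Delta_s=\min\{D,\rho2^{\tau_s}\}$ and $\tau_{s+1}=\tau_s+\Delta_s$. Let $s^*$ be the first $s$ with $\Delta_s=D$. Each *level* $s\le s^*$ owns $\Delta_s$ disjoint pools of $P_s=\lfloor M/(2^{s+1}\Delta_s)\rfloor$ servers. This uses at most $M$ servers in total.

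**Algorithm 2: sPack-r, for persistent workloads**

1. Process arrivals one at a time. Let $W^{(j)}$ and $L^{(j)}$ be the totals just after VM $j$ arrives. The VM joins *batch* $e=\lceil\log_2W^{(j)}\rceil$, with permanent footprint $z_j=v_j/2^e+a_j/(HL^{(j)})$.
2. The *age* of batch $e$ is $\lceil\log_2W\rceil-e$. Its level is the largest $s\le s^*$ for which $\tau_s$ is at most its age.
3. A batch $e$ at level $s$ is packed in pool $e\bmod\Delta_s$ of that level, ignoring any other batches there. New arrivals continue the packing of their batch. A batch is repacked only when its level changes.

**Working principle of sPack-r.** A batch's share of the total weight shrinks exponentially with its age. It can therefore be squeezed onto far fewer servers at each move, which makes room for exponentially many batches at the next level. This use of tower-like thresholds follows an idea of Im et al. [3].

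### C. Performance Analysis

**Theorem 2.** *Fix a trace and a feasible reference schedule with free migration, utilizations at most $u$, energy $p^*(t)$ and delay cost $d^*(t)$. For a constant $C=C(\alpha,\theta)$, the following hold in every slot.*

*a. For arbitrary workloads and $1/n\le f\le1$, sPack-f makes at most $fN$ migrations in expectation. Its placement admits speeds and shares with*

$$p(t)\le\max\{1,(Cu)^{\alpha-1}\}\,p^*(t)\ \text{ always},\qquad \mathbb E\,d(t)\le Cf^{-1/\alpha}d^*(t).$$

*b. For persistent workloads, sPack-r migrates each VM at most $r$ times over the whole trace. Its placement admits speeds and shares with*

$$p(t)\le\max\{1,(Cu(\lg N)^3)^{\alpha-1}\}\,p^*(t),\qquad d(t)\le C\lg^{(r+1)}N\cdot d^*(t).$$

Suppose $u\le1/C$. Running sPack-f and optimizing each slot with energy $Z/K$ is an online algorithm that meets the cap. With Theorem 1(b), the optimal competitive ratio against $\mathrm{OPT}_1(u)$ is therefore $\Theta(f^{-1/\alpha})$ for $1/n\le f\le1/65$. Without a utilization limit, the same holds with a constant factor more energy.

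If $M\le\sqrt N$, then $\lg^{(r+1)}n\ge\frac12\lg^{(r+1)}N$. Theorems 1(c) and 2(b) then match at equal energy whenever $u\le1/(C(\lg N)^3)$. Their constants do not depend on $r$, which gives the $\log^*N$ threshold.

### D. Integration with eBud

Neither rule reads the budget, the prices or the deficit queue, so either can supply the exogenous placement of [1]. With a constant parameter $V$, Theorem 1 of [1] implies the following. If the $T$-step lookahead problem for a given placement sequence is feasible with average cost $G$, then eBud has average cost at most $G+C(T)/V$ and average energy at most $Z/K+\sqrt{(C(T)+VG)/T}$. Here $C(T)$ is the constant of [1].

Under the utilization limits above, Theorem 2 makes this problem feasible whenever $\mathrm{OPT}_T(u)$ is finite. It also gives $\mathbb EG\lesssim f^{-1/\alpha}\,\mathrm{OPT}_T(u)/K$ for sPack-f, and $G\lesssim\lg^{(r+1)}N\cdot\mathrm{OPT}_T(u)/K$ for sPack-r.

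## V. Proofs

### A. A Potential for Placements

For a set $U$ of VMs, let $L(U)$, $S(U)$ and $W(U)$ be the sums of $a_j$, $\sqrt{a_j}$ and $v_j$ over $U$. A subscript $i$ refers to the VMs on server $i$, and $S$ alone refers to all VMs. Define

$$F(U)=L(U)^{1-\gamma}S(U)^{2\gamma},\qquad\Phi=\sum_iF_i.$$

For disjoint sets, $S(U\cup U')^2\ge S(U)^2+S(U')^2$. Hölder's inequality then gives $F(U\cup U')\ge F(U)+F(U')$. Slots and servers with no demand contribute nothing and are ignored.

**Lemma 1.** *Fix a placement.*

*a. Every feasible decision satisfies $p^{1-\gamma}d^\gamma\ge\Phi$.*

*b. If $E\ge2(4/\theta)^{\alpha-1}\sum_iL_i^\alpha$, some feasible decision has $p\le E$ and $d\lesssim\Phi^{1/\gamma}E^{-1/(\alpha-1)}$. Its utilizations tend to zero as $E\to\infty$.*

*Proof.* (a) By Cauchy–Schwarz, the delay cost of server $i$ is at least $\sum_ja_j/c_j\ge S_i^2/x_i$. For every $x>0$,

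$$(L_ix^{\alpha-1})^{1-\gamma}(S_i^2/x)^\gamma=F_i.\tag{3}$$

Sum over the servers using Hölder's inequality.

(b) Define $y_i$ by $L_iy_i^{\alpha-1}=EF_i/(2\Phi)$. Let $x_i$ be the least power of two that is at least $\max\{y_i/2,2L_i/\theta\}$. Then $x_i\le\max\{y_i,4L_i/\theta\}$, so $p\le E/2+E/2$.

Give VM $j$ on server $i$ the share

$$c_j=\frac{x_i}2\Big(\frac{a_j}{L_i}+\frac{\sqrt{a_j}}{S_i}\Big)\ge\frac{a_j}\theta+\frac{x_i\sqrt{a_j}}{2S_i}.$$

These shares are feasible, and the server's delay cost is at most $2S_i^2/x_i\le4S_i^2/y_i$. By (3), this equals $4F_i(2\Phi/E)^{1/(\alpha-1)}$. Sum over $i$, using $1/\gamma=1+1/(\alpha-1)$. Finally, $y_i\to\infty$ as $E\to\infty$. ∎

**Lemma 2.** *Every placement satisfies*

$$\Phi\ge\Lambda:=\max\Big\{L,\frac{W^{1+\gamma}}{M^\gamma}\Big\},\qquad\sum_iL_i^\alpha\ge\Psi:=\max\Big\{\sum_ja_j^\alpha,\frac{L^\alpha}{M^{\alpha-1}}\Big\}.$$

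*Proof.* Write $v_j=a_j^{(1-\gamma)/(1+\gamma)}(\sqrt{a_j})^{2\gamma/(1+\gamma)}$. Hölder's inequality gives $F_i\ge W_i^{1+\gamma}$. The functions $x^{1+\gamma}$ and $x^\alpha$ are superadditive and convex, which gives both bounds. ∎

Call a VM *negligible* if $a_j\le a_{\max}/N^3$, where $a_{\max}$ is the largest current demand.

**Lemma 3.** *Consider any family of servers. If the non-negligible VMs on each server $i$ form a set $U_i$ of a single color, then*

$$\sum_iF_i\le8\sum_iW(U_i)^{1+\gamma}+4L.$$

*Proof.* Among non-negligible VMs, the values $\lfloor\log_2a_j\rfloor$ differ by less than $\chi$. The demands in $U_i$ are therefore within a factor 2 of one another, and

$$F(U_i)\le|U_i|^{1+\gamma}\max_{j\in U_i}a_j\le2W(U_i)^{1+\gamma}.$$

Let $O_i$ be the negligible VMs on server $i$. Every set satisfies $L(U)\le S(U)^2\le NL(U)$. There are two cases.

- If $S(O_i)^2\le L(U_i)$, then $L(O_i)\le L(U_i)$ and $S(O_i)\le S(U_i)$. Hence $F_i\le4F(U_i)$.
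- Otherwise $S(U_i)^2\le NS(O_i)^2$. Hence $F_i\le S_i^2\le4NS(O_i)^2$.

Finally, $\sum_iS(O_i)^2\le N^2a_{\max}/N^3\le L/N$. ∎

**Lemma 4.** *Packing any subset of the VMs on $M/2$ servers with $z_j=v_j/W+a_j/L$ gives $\sum_iF_i\lesssim\Lambda$ and $\sum_iL_i^\alpha\lesssim\Psi$.*

*Proof.* By (2), $M/2\ge2\chi$. Without its last VM, each server has weight at most $8W/M$ and demand at most $8L/M$. Thus $\sum_iW_i^{1+\gamma}\lesssim W^{1+\gamma}/M^\gamma+L$ and $\sum_iL_i^\alpha\lesssim\Psi$. Apply Lemma 3. ∎

### B. Proof of Theorem 1(a) and (b)

Suppose reference placements have potentials $\Phi_t^*$. Give slot $t$ the energy $Z\Phi_t^*/\sum_{t'}\Phi_{t'}^*$. For large $Z$, Lemma 1(b) yields a schedule with utilizations at most $u$ and total delay cost

$$\lesssim\Big(\sum_t\Phi_t^*\Big)^{1/\gamma}Z^{-1/(\alpha-1)}.$$

If $\Phi_t^*$ is constant, this schedule is admissible for $T=1$.

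Let the restricted schedule have potentials $\Phi_t$. Apply Lemma 1(a), and then Hölder's inequality over both slots and random outcomes. Its expected delay cost is at least $(\mathbb E\sum_t\Phi_t)^{1/\gamma}(\eta Z)^{-1/(\alpha-1)}$. The cost ratio is therefore

$$\gtrsim\zeta\Big(\mathbb E\sum_t\Phi_t\Big/\sum_t\Phi_t^*\Big)^{1/\gamma}.\tag{4}$$

For an integer $1\le m\le n$, consider a slot in which $mM$ *large* VMs have demand 1 and the others have demand $\varepsilon=(m/n)^{1+\gamma}$. The reference placement spreads the large VMs evenly over half the servers and the others over the remaining half. Each server has $F_i\le(2m)^{1+\gamma}$, so

$$\Phi^*\le4Mm^{1+\gamma}.\tag{5}$$

**Part (a).** Take $m=1$ in every slot. A server with $n_i>0$ VMs has $L_i\ge1/2$ and $S_i\ge n_i\sqrt\varepsilon$. Since $2\gamma\ge1$, convexity gives

$$\Phi\ge\tfrac12M(n^2\varepsilon)^\gamma=\tfrac12Mn^{\gamma(1-\gamma)}.$$

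The claim follows from (4), (5) and $1-\gamma=1/\alpha$.

**Part (b).** Take $m=\lceil64fn\rceil$, so that $64\le m\le65fn\le n$. In each slot, choose the set of large VMs uniformly and independently.

For $t\ge1$, cut the VMs on each server in slot $t-1$ into groups of size $n/2$. Fewer than $n/2$ VMs per server are left over, so we can select $M$ full groups.

The number of a group's VMs that are large in slot $t$ is hypergeometric, with mean $m/2$ and variance at most $m/2$. By Chebyshev's inequality, it is at least $m/4$ with probability at least $1-8/m\ge7/8$. The expected number of slot–group pairs with this property is at least $\frac78M(K-1)\ge\frac7{16}MK$.

The expected number of pairs in which more than $m/8$ members migrate is at most $8fNK/m\le MK/8$. Hence, in expectation, at least $MK/4$ pairs leave together on one server at least $n/4$ VMs, of which at least $m/8$ are large. Each such set has

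$$F\ge(m/8)^{1-\gamma}(n^2\varepsilon/16)^\gamma\ge\tfrac1{16}m^{1+\gamma}(n/m)^{\gamma(1-\gamma)}.$$

By superadditivity, (4) and (5), the expected ratio is $\gtrsim\zeta(n/m)^{1-\gamma}\gtrsim\zeta f^{-1/\alpha}$. The benchmark has the same cost on all these traces, so one of them attains the bound. ∎

### C. Proof of Theorem 1(c)

The next inequality shows that a server cannot be reused cheaply for successively smaller VMs.

**Lemma 5.** *If $g_1,\dots,g_\Delta\ge0$ have sum $G$, then*

$$\sum_\ell\Big(\sum_{\ell'\le\ell}2^{\ell-\ell'}g_{\ell'}\Big)^{1-\gamma}g_\ell^{2\gamma}\gtrsim G^{1+\gamma}.$$

*Proof.* Assume $G>0$, and let $m$ be the first index whose prefix sum is at least $G/2$. Then $\sum_{\ell\ge m}g_\ell\ge G/2$ as well. Put $\delta=2^{-(1-\gamma)/(2\gamma)}<1$. Comparison with a geometric series gives an $h\ge0$ with $g_{m+h}\ge(1-\delta)\delta^hG/2$. The term $\ell=m+h$ alone is at least

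$$(2^hG/2)^{1-\gamma}\big((1-\delta)\delta^hG/2\big)^{2\gamma}=(1-\delta)^{2\gamma}(G/2)^{1+\gamma}.\qquad∎$$

**Parameters.** In this subsection only, let $\rho$ be the largest power of two with $32\rho\le\lg^{(r+1)}n$, and define

$$\tau_0=0,\qquad\Delta_s=\rho2^{10\tau_s},\qquad\tau_{s+1}=\tau_s+\Delta_s,\qquad k=3\Delta_r.$$

Then $\tau_s\ge s$, $\tau_{s+1}\le2\Delta_s$, and $\Delta_s$ divides $\Delta_r$ for $s\le r$. Moreover,

$$32\Delta_{s+1}\le32\Delta_s2^{20\Delta_s}\le2^{32\Delta_s}.$$

Induction gives $32\Delta_r\le\log_2n$, and hence $2\cdot16^k\le n$.

**The trace.** Put $Q=2^{4\gamma-1}\in[2,8)$. Phase $\ell=1,\dots,k$ lasts $\lceil Q^{k-\ell}\rceil$ slots. At its start, *class* $\ell$ arrives. It consists of $16^\ell M$ VMs of constant demand $32^{-\ell}$. At most $2\cdot16^kM\le N$ VMs arrive in total.

In phase $\ell$ we have $L\le M$ and $W=M\sum_{\ell'\le\ell}Q^{\ell'/(1+\gamma)}$, so $\Lambda\lesssim MQ^\ell$. By Lemma 4, free migration achieves

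$$\sum_t\Phi_t^*\lesssim kMQ^k.\tag{6}$$

Now fix a schedule with at most $r$ migrations per VM. Let $A_\ell$ be its placement of least potential in phase $\ell$, and write that potential as $\pi_\ell MQ^\ell$. Then $\sum_t\Phi_t\ge MQ^k\sum_\ell\pi_\ell$. By (4) and (6), it suffices to prove

$$\sum_{\ell=1}^k\pi_\ell\gtrsim k\rho^\gamma.\tag{7}$$

**Finding VMs that stay still.** Consider the classes $\ell\le\Delta_r$. Call a VM of class $\ell$ *$s$-still* if it has the same server in all placements $A_{\ell+y}$ with $\tau_s\le y<\tau_{s+1}$. For $s\le r$, these phases exist because $\Delta_r+\tau_{r+1}\le k$.

There are $r+1$ disjoint intervals and at most $r$ migrations, so each VM is $s$-still for some $s\le r$. Let $\sigma_s$ be the $s$-still fraction of a class, averaged over these classes. Since $\sum_s\sigma_s\ge1$, some $s$ has $\sigma_s\ge2^{-s-1}$. Fix this $s$, and write $\sigma,\tau,\Delta$ for $\sigma_s,\tau_s,\Delta_s$.

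Let $16^\ell g_{i\ell}$ be the number of $s$-still VMs of class $\ell$ on server $i$ in $A_{\ell+\tau}$. Then $\sum_{i,\ell}g_{i\ell}=\sigma M\Delta_r$.

**Charging for shared servers.** Split the classes $1,\dots,\Delta_r$ into windows of $\Delta$ consecutive classes. If $\ell'\le\ell$ lie in one window, then $\ell+\tau-\ell'\in[\tau,\tau+\Delta)$. The still VMs of class $\ell'$ therefore occupy the same servers in $A_{\ell+\tau}$ as in $A_{\ell'+\tau}$.

With $\ell'$ ranging over the window of $\ell$, the placement $A_{\ell+\tau}$ thus satisfies

$$L_i\ge\sum_{\ell'\le\ell}2^{-\ell'}g_{i\ell'},\qquad S_i^2\ge8^\ell g_{i\ell}^2.$$

Since $2^{-(1-\gamma)}8^\gamma=Q$, it follows that

$$\pi_{\ell+\tau}\ge\frac1{MQ^\tau}\sum_i\Big(\sum_{\ell'\le\ell}2^{\ell-\ell'}g_{i\ell'}\Big)^{1-\gamma}g_{i\ell}^{2\gamma}.$$

Sum over $\ell\le\Delta_r$, and apply Lemma 5 to each of the $M\Delta_r/\Delta$ server–window pairs. Their sums $G$ have mean $\sigma\Delta$. By convexity,

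$$\sum_\ell\pi_\ell\gtrsim\Delta_r\,Q^{-\tau}\sigma^{1+\gamma}\Delta^\gamma.$$

Finally, $Q^{-\tau}\ge8^{-\tau}$, $\sigma^{1+\gamma}\ge4^{-\tau-1}$ and $\Delta^\gamma\ge32^\tau\rho^\gamma$. This proves (7). The bound holds for every realization, so it also covers randomized schedules. ∎

### D. Proof of Theorem 2

Fix a slot. The reference decision has speeds $x_i^*\ge L_i^*/u$. Lemmas 1(a) and 2 therefore give

$$p^*\ge u^{1-\alpha}\Psi,\qquad d^*\ge\Lambda^{1/\gamma}(p^*)^{-1/(\alpha-1)}.$$

Suppose our placement has $\sum_iL_i^\alpha\lesssim h^{\alpha-1}\Psi$. For a large enough constant $C$, Lemma 1(b) applies with $E=\max\{1,(Chu)^{\alpha-1}\}p^*$. It gives $p\le E$ and

$$d\lesssim(\Phi/\Lambda)^{1/\gamma}d^*.\tag{8}$$

It remains to bound $h$, $\Phi$ and the migrations for each rule.

**Part (a): loads and migrations.** Step 3 and Lemma 4 allow $h=1$ in every outcome. We show that the enlargement in Step 3 is rare.

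We have $b\ge fN/8\ge M/8$, so each VM sent home in Step 2 has demand at most $L/b\le8L/M$. Put $X_i=ML_i/(8L)$ after that step. For any $q$ home servers, the sum of their $X_i$ is a sum of independent terms in $[0,1]$, and its mean is at most $q/4$. Its exponential moment is thus at most $\exp((e-1)q/4)\le2^q$.

There are at most $(eM/(2q))^q$ such sets. By Markov's inequality and a union bound, with probability at least $1-N^{-2}$, every set of every size $q$ has sum at most $q\ln(eM/q)+3\ln N$. On this event, the $q$-th largest $X_i$ is at most $\ln(eM/q)+(3\ln N)/q$. By (2),

$$\sum_iX_i^\alpha\lesssim M+(\ln N)^\alpha\lesssim M.$$

Choose $C_1$ so that $B$ is not enlarged on this event. Only VMs in the current or previous set $B$ migrate, so the expected number of migrations is at most $2(b+1/N)\le fN$.

**Part (a): potential.** The packed servers contribute $\lesssim\Lambda$ by Lemma 4. Enlarging $B$ only decreases the contribution $\Phi_0$ of the home servers, so we bound it after Step 2.

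Each VM at home has $v_j\le W/b$. The total demand at home therefore satisfies

$$L_0\le W(W/b)^\gamma\le(8/(fn))^\gamma\Lambda.$$

Concavity gives $S^2\le N^{1-\gamma}W^{1+\gamma}$. Since homes are independent, the home servers satisfy

$$\mathbb E\sum_iS_i^2\le L+2S^2/M\le3n^{1-\gamma}\Lambda.$$

Hölder's inequality gives $\Phi_0\le L_0^{1-\gamma}(\sum_iS_i^2)^\gamma$. Hence

$$\mathbb E\,\Phi_0^{1/\gamma}\le3(8/f)^{1-\gamma}\Lambda^{1/\gamma},$$

and (8) proves part (a).

**Part (b): migrations and validity.** The quantities $\Phi$, $\Lambda$, $\Psi$ and $\sum_iL_i^\alpha$ are monotone and homogeneous in the demands. Replacing demands by declared sizes changes the two relevant ratios by constant factors, so we use declared sizes.

For $s\le\min\{r,s^*\}$, induction using $\tau_{s+1}\ge\Delta_s$ gives

$$\Delta_s\ge\min\{D,\,6\lg^{(r+1-s)}N\}.$$

Since $D\le6\lg N$, we obtain $s^*\le r$. Levels only increase, so no VM migrates more than $r$ times.

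If $s^*\ge1$, then $6\cdot2^{s^*-1}\le\Delta_{s^*-1}<D$. Thus $2^{s^*+1}\le D$, which also holds when $s^*=0$. By (2), $P_s\ge\lfloor M/D^2\rfloor\ge2\chi$.

The weights in batch $e$ sum to at most $2^e$. Because $L\le W^{1+\gamma}\le N^\gamma L$ at all times, $L^{(j)}$ grows by a factor of at most $4N$ within a batch. Hence $\sum_ja_j/L^{(j)}\le1+\ln(4N)=H$ over the batch. Its footprints sum to at most 2, so the packing routine succeeds.

**Part (b): potential.** A batch $e$ of age $y$ has $2^e<2^{1-y}W$. If $y\ge D$, each of its weights is at most $N^{-4}W\le N^{-3}v_{\max}$, so all its VMs are negligible.

Batches share a pool only at level $s^*$, and then their ages differ by a multiple of $D$. Each server therefore holds at most one batch of age below $D$, and Lemma 3 applies.

Take a batch $e$ of age $y$ at level $s$. Since $s\le\tau_s\le y$,

$$1/P_s\le2^{s+2}\Delta_s/M\le4\rho\,4^y/M.$$

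Remove the batch's last VM from each of its servers, and let $W_i'$ be its remaining weight there. Then $W_i'\le4\cdot2^e/P_s$, so

$$\sum_i(W_i')^{1+\gamma}\le(4\cdot2^e/P_s)^\gamma\,2^e\lesssim\rho^\gamma2^{-(1-\gamma)y}\,\frac{W^{1+\gamma}}{M^\gamma}.$$

These bounds form a convergent geometric series in $y$. The removed VMs have $\sum_jv_j^{1+\gamma}\le L$. Lemma 3 now gives $\Phi\lesssim\rho^\gamma\Lambda$.

**Part (b): loads.** On each server, remove the last VM of its batch of age below $D$, if there is one. The rest of that batch has demand at most $4HL/P_s\le8HD^2L/M$. All older batches together have demand at most $a_{\max}/N^2\le L/M$.

The remaining loads are thus at most $hL/M$, where $h=8HD^2+1\lesssim(\lg N)^3$, and they sum to at most $L$. Restoring the removed VMs gives

$$\sum_iL_i^\alpha\lesssim(hL/M)^{\alpha-1}L+\sum_ja_j^\alpha\lesssim h^{\alpha-1}\Psi.$$

Inequality (8) and the accompanying energy bound complete the proof. ∎

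## VI. Related Work

**Energy budgeting and VM placement.** The model and the placement question come from [1], whose analysis uses Lyapunov optimization [4]. Braverman et al. [5] give nearly tight regret bounds against benchmarks that balance a budget over windows, without placement or migration. Arjona Aroca et al. [6] analyze power-efficient VM assignment when a server's cost depends only on its total load. Our gaps arise because the cost also depends on how that load is divided among VMs.

**Speed scaling and migration.** Greiner, Nonner and Souza [2] show that random non-migratory assignment loses at most the Bell number $B_\alpha$ in job-based speed scaling. The offline value of migration is also constant for deadline scheduling on identical machines [7]. Theorem 1 shows that no such constant exists with the isolated CPU shares of [1]. The exponent $\gamma(1-\gamma)=(\alpha-1)/\alpha^2$ of Section V-B also appears in non-clairvoyant speed scaling of parallel jobs [8], [9], where the parameter is the number of processors.

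**Limited reassignment.** The closest technique is that of Im, Moseley, Munagala and Pruhs [3]. They prove that approximate weighted fairness on one divisible resource takes $\Theta(\log^*n)$ disruptions per job. In our setting no allocation is prescribed, and VMs of any sizes may share a server. The need to separate them must be derived from the objective, which Lemma 5 does. Our bound also holds for every fixed $r$ and for total cost under a shared energy budget. The square-root shares in Lemma 1 go back to Kleinrock [10], and packing by size class is standard in online bin packing [11]. We know of no earlier bounds on the value of placement or migration in the model of [1].

## VII. Conclusion

On identical servers with power-law speed scaling, choosing the placement can improve on load-equalized energy budgeting by a polynomial factor. Under the conditions of Section IV-C, migrating a fraction $f$ of the VMs per slot leaves a factor $\Theta(f^{-1/\alpha})$. For persistent workloads, allowing $r$ migrations per VM leaves a factor $\Theta(\lg^{(r+1)}N)$. In both cases, a placement controller that never sees the budget attains the bound.

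These are worst-case asymptotic results that need a wide speed range, so they do not predict the gain on the five-speed servers simulated in [1]. Matching bounds remain open with a binding peak-power limit, with servers that can be switched off, and for per-VM migration limits at high utilization.
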